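**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# THE (ln n)^{2/3} LAW FOR PRESCRIBED SWEEPS OF COORDINATE RELAXATION AT BOUNDED CONDITION NUMBER

**Abstract.** Fix a bound h > 1 on the condition number, and let the indices and multipliers of coordinate relaxation be prescribed independently of the matrix. The least number of sweeps that always halves the quadratic error in dimension n is shown to have order (ln n)^{2/3}. The lower bound of order n(ln n)^{2/3} steps extends to arbitrary index sequences if the multipliers stay away from 2. For arbitrary sequences with arbitrary multipliers in [0, 2], we obtain the exponent 2/5.

Let $A$ be a real symmetric positive definite matrix of order $n\ge2$, with condition number $h(A)$. Coordinate relaxation seeks the minimum point $x^0$ of $(Ax,x)-2(f,x)$ by the steps

$$x_{k+1}=x_k-q_k\,a_{i_ki_k}^{-1}(Ax_k-f,e_{i_k})\,e_{i_k},\qquad 0\le q_k\le2. \tag{1}$$

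No step increases the error $\Delta(x)=(A(x-x^0),x-x^0)$. Extending theorems of S. Schechter and A. Ostrowski, Yu. I. Lyubich [1] proved that any stretch of steps containing all indices multiplies $\Delta$ by at most $1-\omega\min q_k(2-q_k)$, where $\omega>0$ depends only on $n$ and $h(A)$. We ask how far the dependence on $n$ in such a guarantee can be reduced by the best choice of the $i_k$ and $q_k$, with work counted in steps.

For the cyclic order and bounded $h(A)$, the estimate of P. Oswald [2] halves the error in $O(\ln^2n)$ sweeps when $q=1$, and in $O(\ln n)$ sweeps for the best constant $q$. His examples show that the logarithm cannot be removed from that estimate; see also [3, 4]. We know of no better earlier guarantee for an order prescribed in advance. Random orders need only $O(n)$ steps in the mean [3, 5, 6], and $O(n)$ steps also suffice for a certain order depending on $A$ [3]. Lower bounds for the cyclic and symmetrized orders were found in [7, 8], and R. Sun and Y. Ye [7] asked whether every deterministic rule falls behind the random one.

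Here we show that all prescribed orders fall behind by an unbounded factor, for any fixed bound $h>1$ on the condition number. We also construct an order that improves Oswald's $\ln n$ to $(\ln n)^{2/3}$. This is best possible among sequences of sweeps, and among all orders whose multipliers stay away from 2.

Notation: a *control* is a sequence $\Gamma=\{(i_k,q_k)\}_0^{T-1}$ chosen independently of $A,f,x_0$. A *sweep* consists of $n$ consecutive steps with distinct indices. For $h>1$ put

$$\gamma(\Gamma)=\inf\Big\{1-\frac{\Delta(x_T)}{\Delta(x_0)}:\ h(A)\le h,\ x_0\ne x^0\Big\},\qquad \theta=\frac{h-1}{h+1},\qquad L=\theta\ln n .$$

Thus $\gamma$ is the fraction of the error that the control is guaranteed to remove.

**Theorem 1.** *There is an absolute constant $C$ such that, for every integer $m\ge1$ and every control of length $T\le mn$:*

*a) if all $q_k\le2-\delta$, where $0<\delta\le1$, then $\gamma\le C\delta^{-1/2}m^{3/2}/L$;*

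*b) if the control can be cut into at most $m$ segments, none of which repeats an index, then $\gamma\le Cm^{3/2}/L$;*

*c) in all cases, $\gamma\le Cm^{5/2}/L$.*

To define the order that attains a) and b), number the coordinates $0,\dots,n-1$ and put $d=\lceil\log_2n\rceil$. Let $\zeta_{pj}=(-1)^{\langle p,j\rangle}$, where $\langle p,j\rangle$ counts the binary places in which both $p$ and $j$ have a one. Let $c_p$ be the sum of $2^j$ over those $0\le j<d$ for which $\zeta_{pj}=-1$. In sweep $p=0,1,2,\dots$, take the indices $i$ in increasing order of $i\oplus c_p$, where $\oplus$ is digitwise addition modulo 2. We call this the *Walsh order*.

**Theorem 2.** *Use the Walsh order with a constant multiplier $q\in(0,2)$, and put $\chi=(2-q)/q$. Any $m$ consecutive sweeps form a control for which*

$$\frac1\gamma\le84h^3\Big[\frac\chi m+\frac1\chi\Big(m+\frac{L^2}{m^2}\Big)\Big]. \tag{2}$$

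*In particular, for $\chi=m+L/\sqrt m$ we have $q\le1$ and*

$$\gamma\ge\frac{1}{336h^3}\min\Big(1,\frac{m^{3/2}}L\Big).$$

A control with $\gamma>0$ must use every index, so it has at least $n$ steps. Taking $m=\lceil T/n\rceil$ in Theorem 1, and repeatedly applying Theorem 2 with $m=\lceil L^{2/3}\rceil$, we obtain the following statements.

**Corollary 1.** *Admit either all sequences of sweeps with multipliers in $[0,2]$, or all controls with multipliers in $[0,2-\delta]$, $0<\delta\le1$. For $1<h\le h_0$, the least length of an admitted control with $\gamma\ge1/2$ has exact order*

$$n\big(1+[(h-1)\ln n]^{2/3}\big),$$

*with constants depending only on $h_0$ and, in the second case, on $\delta$.*

**Corollary 2.** *If all controls are admitted, the least length lies between constant multiples of $n(1+L^{2/5})$ and $h^3n(1+L^{2/3})$. Hence, for bounded $h$, some control halves the error in $O(n)$ steps if and only if $h-1=O(1/\ln n)$.*

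**Corollary 3.** *Let $h(A)\le h$ and $m=\lceil L^{2/3}\rceil$. For the Walsh order,*

$$\Delta(x_k)\le2e^{-\omega k/n}\Delta(x_0)\qquad(k=0,1,2,\dots), \tag{3}$$

*where $\omega=(252h^3m)^{-1}$ if $q=2/(m+1)$, and $\omega=(252h^3m^2)^{-1}$ if $q=1$. Conversely, suppose that an infinite control from either class of Corollary 1 satisfies (3), with some $\omega>0$, for all such $A$ and all $x_0$. Then $1+1/\omega\ge cL^{2/3}$, where $c>0$ depends at most on $\delta$.*

For the converse, note that (3) halves the error within $n\lceil\omega^{-1}\ln4\rceil$ steps. The case $q=1$ replaces $O(\ln^2n)$ Gauss–Seidel sweeps by $O(\ln^{4/3}n)$.\*

In the proofs we take $f=0$, so that $\Delta(x)=(Ax,x)=\|x\|_A^2$. All matrices will have unit diagonal. If a change in the $i$-th coordinate of a vector takes its $i$-th residual from $a$ to $a'$, then $\Delta$ changes by $a'^2-a^2$. With $\rho_k=(Ax_k,e_{i_k})$ and $\varepsilon_k=q_k(2-q_k)$, this gives

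$$D:=\Delta(x_0)-\Delta(x_T)=\sum_k\varepsilon_k\rho_k^2. \tag{4}$$

**Proof of Theorem 2.** We combine the dyadic splitting used by Oswald [2] with averaging over digit shifts, a device known from discrepancy theory [9].

The process and the values of $\Delta$ are invariant under rescaling of the coordinates. We may therefore assume that $A$ has unit diagonal and spectrum in $[\mu,\Lambda]$, where $\mu=1/h$ and $\Lambda=h$. Put $\beta=(\Lambda-\mu)/2$.

Write $i[j]$ for the $j$-th binary digit of $i$. For $0\le j<d$, define a skew-symmetric matrix $K_j$ as follows. Its $(i,i')$ entry is $a_{ii'}(i[j]-i'[j])$ if $j$ is the highest place in which $i$ and $i'$ differ, and is zero otherwise. Then $K_j$ is block diagonal, with blocks of the form $\begin{pmatrix}0&-Y^*\\Y&0\end{pmatrix}$. Each $Y$ is a submatrix of $A-\frac12(\Lambda+\mu)I$, so $\|K_j\|\le\beta$.

Let $A_p$ retain those entries $a_{ii'}$ for which $i'$ precedes $i$ in sweep $p$, the other entries being zero. By the definition of the order,

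$$2A_p=A-I+\sum_j\zeta_{pj}K_j .$$

Suppose that sweep $p$ takes $v_p$ to $v_p+t_p$. By (1), $t_p=-q(Av_p+A_pt_p)$, that is,

$$2A(v_p+\tfrac12t_p)=-\chi t_p-\sum_j\zeta_{pj}K_jt_p. \tag{5}$$

Let $p$ run through the $m$ sweeps in question, let $x_0$ denote their starting point, and put $\Theta^2=\sum_p\|t_p\|^2$. By (4), $D=\chi\Theta^2$.

Up to the order of its rows, the $m\times d$ matrix $(\zeta_{pj})$ is a submatrix of the Sylvester–Hadamard matrix whose order is the least power of two not less than $\max(m,d)$. Its squared norm is therefore at most $2\max(m,d)$. Hence

$$\Big\|\sum_jK_j\sum_p\zeta_{pj}t_p\Big\|\le\beta\sqrt d\,\Big(\sum_j\Big\|\sum_p\zeta_{pj}t_p\Big\|^2\Big)^{1/2}\le\beta\sqrt{2d\max(m,d)}\;\Theta .$$

Let $\bar v$ be the mean of the points $v_p+\frac12t_p$. Summing (5), we find

$$\|\bar v\|_A\le\frac{\|A\bar v\|}{\sqrt\mu}\le\frac{\chi\sqrt m+\beta\sqrt{2d\max(m,d)}}{2m\sqrt\mu}\,\Theta .$$

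The difference $\bar v-x_0$ is a combination of the $t_p$ with coefficients $(l-\frac12)/m$, $l=1,\dots,m$. Their squares sum to at most $m/3$, so $\|\bar v-x_0\|_A\le\sqrt{\Lambda m/3}\,\Theta$. Adding the two estimates and squaring gives

$$\Delta(x_0)\le\Big[\frac\chi{m\mu}+\frac{2\beta^2d\max(m,d)}{\chi m^2\mu}+\frac{\Lambda m}\chi\Big]D. \tag{6}$$

Finally, $\beta\le2h\theta$ and $d\le3\ln n$, so that

$$\beta^2d\max(m,d)\le36h^2L^2+12h^2Lm.$$

Since $2L/m\le1+L^2/m^2$, inequality (6) implies (2). Theorem 2 is proved.\*\*

For Theorem 1 we construct a matrix and a comparison path along which most coordinates stand still. The other coordinates move slightly, and their motion cancels the residual of each resting coordinate whenever that coordinate is relaxed with a multiplier that is not small. The logarithmic gain has the same origin as in Menshov's example and in the norm of triangular truncation [10, 11]. To obtain exact cancellation at several prescribed moments, we use the equilibrium potential of a Markov chain.

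**Lemma 1.** *Let $S$ be the lower triangular matrix of order $N$ with ones on and below the diagonal. There is an orthogonal matrix $V$ with the following property. For every integer $s_0\ge2$ and every $Z\subset\{s_0,\dots,N\}$, there is a vector $c$, supported on $Z$, such that $0\le c_s\le8/\ln s_0$ and the vector $\Phi=SVc$ satisfies*

$$0\le\Phi_s\le1\quad(1\le s\le N),\qquad\Phi_s=1\quad(s\in Z).$$

**Proof.** Put $H=(SS^*)^{1/2}$ and $V=S^{-1}H$. Then $V$ is orthogonal and $SV=H$.

We have $(SS^*)^{-1}=2(I-P)$, where $P_{s,s\pm1}=1/2$, $P_{NN}=1/2$, and the other entries of $P$ vanish. The matrix $P$ is symmetric and substochastic, and $\|P\|<1$. The Taylor coefficients of $1-\sqrt{1-t}$ are nonnegative and sum to one. Consequently

$$H^{-1}=\sqrt2\,(I-Q),$$

where $Q$ is also substochastic.

Let $\Phi_s$ be the probability that the chain with transition matrix $Q$, started at $s$, visits $Z$ at some time $\ge0$. Then $0\le\Phi\le1$, with $\Phi=1$ on $Z$ and $\Phi=Q\Phi$ outside $Z$. Hence $c=H^{-1}\Phi$ is nonnegative and supported on $Z$.

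Next,

$$H=2^{-1/2}\sum_{j\ge0}b_jP^j,\qquad b_j=4^{-j}\binom{2j}j,\qquad b_j\ge\frac1{2\sqrt j}\quad(j\ge1).$$

In particular $H$ has nonnegative entries, so $1=\Phi_s\ge H_{ss}c_s$ for $s\in Z$.

For $1\le l<s$, a closed path of the simple random walk that starts at $s$ and has length $2l$ stays in $[1,2N]$. The folding $t\mapsto\min(t,2N+1-t)$ takes these paths to distinct closed paths of $P$. Thus $(P^{2l})_{ss}\ge b_l$, and

$$H_{ss}\ge2^{-1/2}\sum_{l=1}^{s-1}b_{2l}b_l\ge\frac18\sum_{l=1}^{s-1}\frac1l\ge\frac18\ln s .$$

The lemma is proved.

Given $q_*\in(0,1]$, call a step *strong* if $q_k\ge q_*$, and *weak* otherwise.

**Lemma 2.** *Let a control be cut into $M$ segments, in each of which every index occurs at most $r$ times. Put $m=Mr$, assume $L\ge256m$, and put $\kappa=256\sqrt{mr}/L$. For every $q_*\in(0,1]$ there exist a set $G$ of $g\ge n/2$ indices, a set of strong steps called* marked, *a number $\tau>0$, and a symmetric matrix $A$ with unit diagonal, having the following properties.*

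*1) $\|A-I\|\le\theta/2$. Moreover, $a_{ij}=0$ whenever $i\ne j$ are both in $G$ or both outside $G$.*

*2) The indices of the marked steps are distinct and lie outside $G$. If a segment has $N$ marked steps, then $N\tau^2\le\kappa^2g$.*

*3) Let $z=A^{-1}\mathbf 1_G$. Let $y_k=\tau\sum e_{i_l}$, the sum being over the marked steps $l<k$ in the segment containing $k$, and put $\sigma_k=(A(z+y_k),e_{i_k})$. If $i_k\in G$, then $|\sigma_k|\le1$. If in addition step $k$ is strong, then $\sigma_k=0$.*

**Proof.** The hypothesis gives $m\le n^{1/8}$ and $n^{1/8}\ge10$. Put $b=\lceil m\sqrt n\,\rceil$ and $s_0=\lceil n^{1/8}\rceil$.

Divide the strong steps of each segment into consecutive groups of $b$, leaving a remainder of fewer than $b$ at the end. Altogether there are at most $mn/b\le\sqrt n$ full groups, and each contains at least $b/r\ge\sqrt n$ distinct indices. We can therefore mark one step in each full group so that the marked indices are distinct.

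Discard the marked indices, and also every index occurring among the first $s_0b$ strong steps of any segment. Let $G$ consist of the remaining indices. The number discarded is at most

$$\sqrt n+Ms_0b\le5n^{7/8}\le n/2 .$$

Consider one segment, with marked indices $j_1,\dots,j_N$ in order of occurrence. Define the *level* of a step as the number of marked steps preceding it in the segment. For $i\in G$, let $Z_i$ be the set of levels of the strong steps with index $i$. Then $Z_i\subset\{s_0,\dots,N\}$ and $|Z_i|\le r$. Each level belongs to at most $2b$ of the sets $Z_i$, because the strong steps of that level lie in two adjacent groups.

If $N=0$, all the $Z_i$ are empty and nothing needs to be defined. Otherwise let $c^i,\Phi^i$ be the vectors supplied by Lemma 1 for $Z_i$. Put $\Phi^i_0=0$ and

$$a_{ij_s}=a_{j_si}=-\frac{\Phi^i_s-\Phi^i_{s-1}}\tau=-\frac{(Vc^i)_s}\tau,\qquad\tau^2=\frac{2^{15}mb}{L^2}.$$

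Do this for every segment, and set all other off-diagonal entries equal to zero. At a step of level $s$ with index $i\in G$ we get $\sigma_k=1-\Phi^i_s$, which proves 3).

The matrix with rows $c^i$ has at most $r$ nonzero entries in each row and at most $2b$ in each column, all bounded by $64/\ln n$. By Schur's test its norm is at most $64\sqrt{2br}/\ln n$. Multiplication by $V^*$ preserves this norm. The off-diagonal block of $A$ consists of the blocks of the $M$ segments placed side by side. Hence

$$\|A-I\|^2\le\frac{2^{13}Mbr}{\tau^2\ln^2n}=\frac{\theta^2}4 .$$

Finally, $N\le rn/b$ gives $N\tau^2\le2^{15}mrn/L^2\le\kappa^2g$. The lemma is proved.

**Proof of Theorem 1.** In the setting of Lemma 2 we have $h(A)\le h$ and $A\ge I/2$. Since $(A\mathbf 1_G,\mathbf 1_G)=g$, Cauchy's inequality gives $\Delta(z)\ge g$. Start the process (1) at $x_0=z$. Then $\gamma\le D/g$.

If $i_k\notin G$, property 1) gives $\sigma_k=(y_k,e_{i_k})$. This equals $\tau$ if $i_k$ was marked earlier in the same segment, and is zero otherwise. In particular $\sigma_k=0$ at marked steps.

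Put $w_k=x_k-z-y_k$. Let $w_k^+=w_k-q_k\rho_ke_{i_k}$ at an unmarked step, and $w_k^+=w_k-(q_k\rho_k+\tau)e_{i_k}$ at a marked one. Thus $w_k^+=w_{k+1}$ within a segment. Define

$$F_k=\Delta(w_k^+)-\Delta(w_k)+\tfrac12\varepsilon_k\rho_k^2 .$$

The $i_k$-th residual of $w_k$ is $\rho_k-\sigma_k$. At an unmarked step, therefore, $F_k=-\frac12\varepsilon_k\rho_k^2+2q_k\rho_k\sigma_k$. Completing the square gives

$$F_k\le0\quad(\sigma_k=0),\qquad F_k\le\frac{2q_k\sigma_k^2}{2-q_k}\quad(q_k<2). \tag{7}$$

At a marked step, $F_k=-\frac12\varepsilon_k\rho_k^2-2(1-q_k)\rho_k\tau+\tau^2$. Using $(1-q_k)^2=1-\varepsilon_k$ and $2(q_k-1)\le q_k$, we obtain

$$F_k\le\frac{2\tau^2}{\varepsilon_k}\quad(q_k<2),\qquad F_k\le\tau|q_k\rho_k|+\tau^2\quad(q_k\ge1). \tag{8}$$

By (7) and property 3), a step with index in $G$ has $F_k\le0$ if it is strong, and $F_k\le2q_*$ if it is weak.

We shall also use the following reduction. If all steps with indices outside some subset are deleted, the value of $\gamma$ for the resulting control, in the smaller dimension, is at least the original value. Indeed, any example can be extended by a scalar block, equal to one of its eigenvalues, with zero initial error in that block.

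*Case a).* At least $n/2$ indices occur at most $2m$ times each. For $n\ge4$, passing to these indices reduces $L$ by a factor of at most two; for $n<4$ the assertion is trivial. It therefore suffices, after changing $C$, to treat a control in which every index occurs at most $m$ times. We may assume $L\ge256m$, since $\gamma\le1$.

Apply Lemma 2 with $M=1$, $r=m$, $\kappa=256m/L$ and $q_*=\kappa/\sqrt m$. Since $w_0=0$, we have $D/2\le\sum F_k$.

The steps with indices in $G$ contribute at most $2q_*mg$ to this sum. At marked steps $\varepsilon_k\ge\min(q_*,\delta)$, so these contribute at most $2\kappa^2g(q_*^{-1}+\delta^{-1})$. Later steps with marked indices contribute at most $4m\kappa^2g/\delta$, by (7). All remaining terms are nonpositive. With $X=\kappa\sqrt{m/\delta}$ we get

$$\gamma\le8\kappa\sqrt m+12m\kappa^2/\delta\le8X+12X^2 .$$

Since $\gamma\le1$, it follows that $\gamma\le20X$. As $X=256\,\delta^{-1/2}m^{3/2}/L$, this proves a).

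*Case b).* Again assume $L\ge256m$. Apply Lemma 2 with $M=m$ (allowing empty segments), $r=1$ and $q_*=\kappa=256\sqrt m/L$. Let $E$ be the largest value of $\|x_k-z\|_A$ at the endpoints of the segments.

Consider a segment taking $x$ to $x'$, and let $y$ be the sum of $\tau e_{i_l}$ over all its marked steps. Then $\|y\|_A=\|y\|\le\kappa\sqrt g$. No index is repeated in the segment. Hence $\sigma_k=0$ whenever $i_k\notin G$, and the numbers $-q_k\rho_k$ are distinct coordinates of $x'-x$.

Sum $F_k$ over the segment. At marked steps use the first inequality in (8) when $q_k\le1$, and the second when $q_k>1$. By Cauchy's inequality,

$$\Delta(x'-z-y)-\Delta(x-z)+\tfrac12[\Delta(x)-\Delta(x')]\le2q_*g+\frac{2\kappa^2g}{q_*}+\kappa\sqrt g\,\|x'-x\| .$$

Here

$$\|x'-x\|\le\sqrt2\,\|x'-x\|_A\le3E,\qquad \Delta(x'-z-y)\ge\Delta(x'-z)-2\kappa\sqrt g\,E .$$

Put $X=m\kappa$ and sum over any initial run of segments. At the final point $x'$ of the run,

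$$\Delta(x'-z)+\tfrac12[\Delta(z)-\Delta(x')]\le4Xg+5X\sqrt g\,E\le\big(4X+\tfrac{25}2X^2\big)g+\tfrac12E^2 .$$

Choosing the endpoint at which $E$ is attained gives $E^2\le(8X+25X^2)g$. Choosing $x'=x_T$ then gives $D\le(16X+50X^2)g$. Hence $\gamma\le66X$, where $X=256m^{3/2}/L$. This proves b).

*Case c).* We find a large set of indices to which b) applies. We may assume $\ln n\ge48m^2$. Put $r=2m$, keep the $n'\ge n/2$ indices occurring at most $r$ times, and put $\alpha=(n')^{-1/r}$.

If $k<k'$ are consecutive occurrences of an index, call $[k,k')$ a *gap* of that index. Cutting the control after step $t$ *severs* every gap containing $t$. As long as possible, choose a step $t$ that lies in unsevered gaps of at least a fraction $\alpha$ of the indices still kept. Cut after $t$, and keep only those indices.

Each repetition severs a new gap of every surviving index, so there are at most $r-1$ cuts. At the end, the number $v$ of surviving indices satisfies $v\ge\alpha^{r-1}n'=1/\alpha$, and every step lies in unsevered gaps of fewer than $\alpha v$ of them.

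Join two surviving indices by an edge if an occurrence of one lies in an unsevered gap of the other. The number of edges is $e\le r\alpha v^2$. By Turán's theorem there is an independent set of size at least

$$\frac{v^2}{v+2e}\ge\frac{(n')^{1/r}}{3r}.$$

The logarithm of this size is at least $(\ln n)/(4m)-\ln(6m)\ge(\ln n)/(8m)$.

Delete all steps whose indices lie outside this independent set. Within each of the at most $r$ segments, the occurrences of any one index are now adjacent. Adjacent steps with the same index merge into a single step with $1-q=\prod(1-q_k)$, so that again $q\in[0,2]$. Case b) now applies with $2m$ in place of $m$, and with a value of $L$ that is at least $L/(8m)$. This gives c), and Theorem 1 is proved.

## CITED LITERATURE

[1] Yu. I. Lyubich, *Rates of convergence of coordinate relaxation for a quadratic functional*, Dokl. Akad. Nauk SSSR (1967).

[2] P. Oswald, Computing, **52**, No. 3, 245 (1994).

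[3] P. Oswald, W. Zhou, Numer. Math., **135**, No. 4, 1207 (2017).

[4] R. Yu, J. Diakonikolas, arXiv:2609.32034 (2026).

[5] D. Leventhal, A. S. Lewis, Math. Oper. Res., **35**, No. 3, 641 (2010).

[6] X. Li, R. Sun, arXiv:2612.09654 (2026).

[7] R. Sun, Y. Ye, arXiv:1604.07130 (2016).

[8] P. Xiao, Z. Xiao, R. Sun, arXiv:1910.04366 (2019).

[9] W. W. L. Chen, Quart. J. Math. Oxford (2), **34**, 257 (1983).

[10] D. Menchoff, Fund. Math., **4**, 82 (1923).

[11] S. Kwapień, A. Pełczyński, Studia Math., **34**, 43 (1970).

---

\* We have not proved that the exponent 4/3 is optimal for $q=1$. Nor have we closed the interval $[2/5,\,2/3]$ in Corollary 2; only controls that combine irregular repetitions with multipliers tending to 2 could beat 2/3. The lower bounds concern guarantees after a given number of steps. They do not estimate the limiting rate as $k\to\infty$ with $n$ fixed.

\*\* The factor $h^3$ is not claimed to be sharp. Inequality (6) holds for every matrix with unit diagonal and spectrum in a known interval $[\mu,\Lambda]$. Put $\bar h=\Lambda/\mu$, take $m=\lceil(\bar hd^2)^{1/3}\rceil$, and minimize over $\chi$. The error is then halved in $O(\bar h\sqrt{\ln n}+\bar h^{5/6}\ln^{2/3}n)$ sweeps, compared with $O(\bar h\ln n)$ from [2].
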